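# Over-parameterized Exponential Regression Computes the Median

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for two-layer networks with exponential or softmax activation keep every neuron near its starting point, so that the trained network is essentially a kernel interpolant. We determine what gradient descent finds when the output scale is lowered until this description fails.

Let $F(W,x)=\alpha\sum_{r=1}^m a_r\exp(\langle w_r,x\rangle)$ be trained on the squared loss, with no regularizer. We prove that gradient descent reaches zero loss and that, away from the training inputs, the network approximates the minimizer of
$$\frac12\|f\|_{\mathcal H}^2+\sum_{i=1}^n\kappa_i|y_i-f(x_i)|,\qquad \kappa_i=\alpha m\exp\Big(-\max_r\langle w_r(0),x_i\rangle\Big),$$
where $\mathcal H$ is the Hilbert space of the tangent kernel. This is regularized kernel *median* regression. Its residuals are stored in a small fraction of the neurons, which travel far from their initial positions.

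The result holds for Gaussian weights and incoherent inputs at polynomial or quasi-polynomial width. For weights with exponential tails, it holds on arbitrary distinct unit inputs as $m\to\infty$. It also holds for a softmax attention head with trainable keys. As a consequence, with exponential tails the interpolating network attains the minimax rate in fixed dimension, even if the noise has no moments and $\sqrt n$ labels are adversarial.

## 1 Introduction

Over-parameterized networks can fit corrupted labels and still predict well. To understand this for attention, one has to understand training with the exponential function. Gao, Mahadevan and Song [GMS23] took the two-layer exponential network as a model and proved that gradient descent fits the data at large width. Their proof confines all neurons to small balls. In that regime the activation matters only through its kernel, and predictions are essentially linear in the labels.

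The usual way to leave the kernel regime is to lower the output scale toward $1/m$ [COB19] and apply mean-field theory. The exponential is outside the scope of that theory. A solution of $\dot u=e^u$ explodes at time $e^{-u(0)}$, so among many random neurons, some escape before a typical one has moved. This leads to our question.

<p align="center"><i>Which function does gradient descent find when an exponential network leaves the kernel regime?</i></p>

We show that the escaping neurons replace the squared loss by the absolute loss and supply a regularizer.

### 1.1 Our Results

We use unit inputs and the paired initialization of [MOSW22, GMS23]. Let $F_\infty$ be the network at the end of training, and define
$$\hat f:=\arg\min_{f\in\mathcal H}\ \frac12\|f\|_{\mathcal H}^2+\sum_{i=1}^n\kappa_i|y_i-f(x_i)|,\qquad \kappa_i:=\alpha m\,e^{-\max_r\langle w_r(0),x_i\rangle}.\tag{1}$$

**Theorem 1.1** (Gaussian weights, informal version of Theorem 7.2). *Let $C$ be a large constant and $c$ a small one. Assume the following.*

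- *The weights are drawn from $\mathcal N(0,\sigma^2I_d)$, $|y_i|\le1$, and the step size is $n^{-C}$.*
- *Either $\sigma=1$, $m=n^{C\log n}$ and $|\langle x_i,x_j\rangle|\le c/\log n$ for $i\ne j$; or $\sigma^2=\log n$, $m=n^C$ and $|\langle x_i,x_j\rangle|\le c$ for $i\neq j$.*
- *The output scale satisfies $1\le\alpha m\le n^3e^{\sigma\sqrt{2\log m}}$.*

*Fix a unit $x$ with $|\langle x,x_i\rangle|\le1/4$ for all $i$. With probability at least $1-1/n$, the loss converges linearly to zero and $|F_\infty(x)-\hat f(x)|\le1/n$.*

Random inputs satisfy the hypothesis once $d\gtrsim\log^3n$ in the first case and $d\gtrsim\log n$ in the second. Thus $n$ may be far larger than $d$.

The range of $\alpha$ covers the whole transition. At its upper end $\hat f$ is the kernel interpolant. At the mean-field scale $\alpha=1/m$ we have $\hat f\approx0$, and the network is a lookup table: it fits every label and outputs almost zero at the test point. The transition takes place near $\alpha m=e^{\sigma\sqrt{2\log m}}$, whereas for activations with bounded derivatives it takes place near $\alpha m=1$.

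A heavier-tailed initialization removes the incoherence assumption.

**Theorem 1.2** (Arbitrary inputs, informal version of Theorems 7.3 and 11.1). *Fix $d\ge2$ and $s>(d-1)/2$. There is a Gaussian scale mixture, depending only on $d$ and $s$, for which the following hold at a suitable output scale as $m\to\infty$.*

- *For all distinct unit inputs and all labels, gradient descent reaches zero loss with probability tending to one, and $\|F_\infty-\hat f\|_{L^2}\to0$ in probability.*
- *If the conditional median $f^*$ has Sobolev smoothness $s$, then $\|F_\infty-f^*\|_{L^2}^2=O_P(n^{-2s/(2s+d-1)})$, which is the minimax rate. The noise needs no moments, and $\sqrt n$ labels may be arbitrary.*

Both theorems also hold for softmax, except that the range of $\alpha$ in Theorem 1.1 then stops short of the mean-field scale.

The results have three limitations. We do not determine the limit for Gaussian weights on strongly correlated inputs. Theorem 1.2 gives no bound on the width, and we expect it to need width exponential in a power of $n$. The constants in Theorem 1.1 are large.

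## 2 Related Work

### 2.1 Training over-parameterized networks

**Kernel regime.** The tangent kernel is due to [JGH18], and width bounds for ReLU appear in [DZPS19, SY19, MOSW22]. The exponential case is treated in [GMS23] and the softmax case in [Sof24]. We borrow their joint induction on weights and loss.

**Mean-field regime.** The global convergence theorems of [CB18, PPP26] assume that the infinite-width flow converges, and their growth conditions exclude the exponential. Linear convergence for shallow networks is proved in [CVB22] for linearly independent inputs, which forces $n\le d$.

**Implicit bias.** Exact descriptions outside the kernel regime are known for diagonal linear networks [WGL+20], for ReLU networks on orthogonal inputs [BPF22], and conditionally for homogeneous networks under classification losses [CB20].

The closest idea to ours is to give each example extra parameters that absorb its noise. A linear parameter produces ridge regression [HLY20], and a quadratic parameterization produces an $\ell_1$ loss [YZQM20, LZQY22]. Those works add the parameters by hand, while here ordinary neurons take on that role. In [CHNW21], a wide network becomes a support vector machine because it is trained with that machine's loss and regularizer. We know of no earlier result in which unregularized squared-loss training of a plain network yields (1).

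### 2.2 Benign overfitting

Interpolating estimators can be minimax optimal [BRT19], but interpolation with standard kernels is inconsistent in fixed dimension [RZ19, HHLS23]. The negative result of [HHLS23] covers the kernel of Theorem 1.2.

Haas et al. [HHLS23] also obtain the minimax rate, up to a factor $\log^2n$, by adding an $n$-dependent spike to the kernel. They realize the spike by modifying the activation. They assume a moment condition on the noise and leave feature-learning parameterizations for future work. In Theorem 1.2 the activation and the initial law are fixed, training creates the spikes, and no moment is needed.

Kernel median regression itself is well understood [SC11], and Section 11 uses standard methods.

**Roadmap.** Section 3 sketches the proof, and Sections 4 and 5 set up the problem. Section 6 treats initialization. Section 7 states the main theorems. Sections 8 and 9 carry out the induction, Section 10 identifies the limit, and Section 11 bounds the test error.

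## 3 Technique Overview

**A conservation law gives a box constraint.** Let $c_i$ be the time integral of the residual $q_i=y_i-F(W,x_i)$. Most neurons barely move, and in suitable units they output $\sum_jc_jK(x_j,x)$, where $K$ is the tangent kernel. A neuron with an unusually large activation $p$ on $x_i$ responds to that example alone. It obeys $\dot p\approx a_rq_ip^2$, so
$$1/p+a_rc_i\ \text{ is almost conserved.}$$
Since $1/p>0$, the most active neuron forces $|c_i|\le\omega_i$, where $\omega_i$ is its initial value of $1/p$.

**Interpolation gives complementary slackness.** Such a neuron has visible output only when $1/p\approx0$, that is, when $c_i\approx a_r\omega_i$. So at zero loss, $y_i-\sum_jc_jK(x_j,x_i)$ vanishes unless $c_i$ lies on the boundary of the box, and in that case it has the sign of $c_i$. These are the optimality conditions of (1).

**Bounding the path by induction.** The approximation errors are controlled by the length of the path of $c$. The kernel estimate of this length is too weak at small output scales. We show that residuals cannot overshoot by much. Hence $c$ is nearly monotone at first, and the box bounds its length.

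## 4 Preliminary

### 4.1 Notations

We write $a=b\pm c$ for $|a-b|\le c$, and set $\operatorname{sgn}(0)=1$. The norm $\|\cdot\|$ is Euclidean. The space $L^2$ refers to the uniform probability measure on $\mathbb S^{d-1}$, and $O_P$ denotes boundedness in probability.

The Sobolev space $\mathcal W^s$ has squared norm $\sum_k(1+k)^{2s}\|g_k\|_{L^2}^2$, where $g_k$ is the spherical harmonic component of $g$ of degree $k$. The addition theorem gives $\|g_k\|_\infty^2\le C_d(1+k)^{d-2}\|g_k\|_{L^2}^2$.

### 4.2 Data points

The inputs $x_1,\dots,x_n$ are distinct unit vectors in $\mathbb R^d$ with $d\ge2$. The labels form a vector $y\in\mathbb R^n$.

### 4.3 Initialization weights

**Definition 4.1.** Let $m$ be even and let $\mathcal D$ be a rotation-invariant law on $\mathbb R^d$. Independently for each $k\in[m/2]$, draw $w_{2k-1}(0)=w_{2k}(0)$ from $\mathcal D$, and take signs $a_{2k}=-a_{2k-1}\in\{\pm1\}$. For unit $x,x'$ and $w\sim\mathcal D$, put
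$$\bar Z:=\mathbb E e^{\langle w,x\rangle}\ge1,\qquad G(x,x'):=\mathbb Ee^{\langle w,x+x'\rangle},\qquad K(x,x'):=\langle x,x'\rangle G(x,x').$$
Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $K$. Let $H:=(K(x_i,x_j))_{i,j}$ and $\lambda:=\lambda_{\min}(H)$.

Besides Gaussians, we use the following generalized hyperbolic law [BN77].

**Definition 4.2.** For $\nu>0$, let $\mathcal D_\nu$ be the law of $\sqrt T g$. Here $g\sim\mathcal N(0,I_d)$, and $T>0$ is independent of $g$ with density proportional to $t^{-\nu-1}e^{-2t-1/(2t)}$.

### 4.4 Basic convex analysis

**Fact 4.3.** *Let $\lambda>0$. Call $c\in\mathbb R^n$ optimal for $y$ if, with $u=y-Hc$, we have $|c_i|\le\kappa_i$ and $c_iu_i=\kappa_i|u_i|$ for all $i$. Then $\hat f=\sum_jc_j^*K(x_j,\cdot)$ for a vector $c^*$ that is optimal for $y$. If $c'$ is optimal for $y'$, then $\|c^*-c'\|\le\|y-y'\|/\lambda$.*

*Proof.* The conditions say that $c_i$ is a subgradient of $\kappa_i|\cdot|$ at $u_i$. This is the first-order condition for (1). Monotonicity of subgradients gives $\langle c^*-c',u^*-u'\rangle\ge0$. Hence $\lambda\|c^*-c'\|^2\le\langle c^*-c',y-y'\rangle$. ∎

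**Fact 4.4.** *If two $1$-strongly convex functions differ by an $L$-Lipschitz function, their minimizers are within distance $L$.*

This follows by adding the two strong convexity inequalities.

## 5 Problem Formulation

We treat two models together:
$$F(W,x):=\frac{\alpha}{Z(W,x)}\sum_{r=1}^ma_re^{\langle w_r,x\rangle}.$$
The *exponential network* has $Z\equiv1$. The *softmax network* has $Z(W,x)=\frac1{m\bar Z}\sum_re^{\langle w_r,x\rangle}$. The latter is an attention head with query $x$, keys $w_r$ and fixed values $\alpha m\bar Za_r$.

Gradient descent is
$$W(t+1)=W(t)-\eta\nabla L(W(t)),\qquad L(W):=\tfrac12\sum_i(F(W,x_i)-y_i)^2.$$
We write $F_i(t):=F(W(t),x_i)$ and $q(t):=y-F(t)$. Pairing gives $q(0)=y$.

Fix a level $B$, to be chosen near the largest initial preactivation. Define
$$\kappa:=\alpha me^{-B},\qquad \zeta:=e^{2B}/m,\qquad h:=\eta\alpha^2m=\eta\kappa^2\zeta,$$
$$p_r(x):=e^{\langle w_r,x\rangle-B},\qquad p_{ri}:=p_r(x_i),\qquad \omega_i:=1/\max_rp_{ri}(0).$$
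A time argument, as in $p_r(x,t)$ or $p_{ri}(t)$, means evaluation at $W(t)$. Note that $\kappa_i=\kappa\omega_i$.

**Reduction to $\kappa=1$.** Divide $\alpha$ and $y$ by $\kappa$, and multiply $\eta$ by $\kappa^2$. This leaves $W(t)$ and $h$ unchanged, and divides $F$ and $\hat f$ by $\kappa$.

When $\kappa=1$, we have $ZF=\zeta\sum_ra_rp_r$ and $\nabla_{w_r}F(W,x_i)=\zeta a_r\gamma_{ri}p_{ri}x_i$. Here $\gamma_{ri}=1$ for the exponential network. For softmax,
$$\gamma_{ri}=\frac{1-a_rA(W,x_i)/Z(W,x_i)}{Z(W,x_i)},\qquad A(W,x):=\frac1{m\bar Z}\sum_ra_re^{\langle w_r,x\rangle}.$$
The update is therefore
$$w_r(t+1)=w_r(t)+ha_r\sum_{j=1}^n\gamma_{rj}(t)\,p_{rj}(t)\,q_j(t)\,x_j.\tag{2}$$

## 6 Initialization and Perturbation

### 6.1 Good initializations

Throughout, $Q$ exceeds a sufficiently large absolute constant, and
$$\varepsilon:=Q^{-40},\qquad\theta:=Q^{16}\varepsilon,\qquad Y:=\max\{Q^4,\|y\|/\kappa\}.$$
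The *outliers of $x_i$* are $O_i:=\{r:p_{ri}(0)>\varepsilon\}$. Let $O:=\bigcup_iO_i$ and $N:=|O|$. The other neurons form the *bulk*. Each of these sets is a union of pairs. Put
$$\hat G(x,x'):=\zeta\sum_{r\notin O}p_r(x,0)p_r(x',0).$$
For softmax put $\hat Z(x):=\frac1{m\bar Z}\sum_{r\notin O}e^{\langle w_r(0),x\rangle}$. For the exponential network put $\hat Z:=1$.

**Definition 6.1.** The initialization is *$Q$-good* if the following hold for all $i,j$.

- **(I1)** $n\le Q$, $\lambda\ge1/Q$, $\sup G\le Q$ and $1/Q\le\omega_i\le Q$.
- **(I2)** $\hat G(x_i,x_j)=G(x_i,x_j)\pm\varepsilon$ and $\hat Z(x_i)=1\pm\varepsilon$.
- **(I3)** $\zeta NY^2\le\varepsilon^2$.
- **(I4)** $p_{rj}(0)\,\zeta^{-2|\langle x_i,x_j\rangle|}\le\varepsilon^2$ whenever $r\in O_i$ and $j\ne i$.
- **(I5)** $h\le\varepsilon^2\zeta/Y^2$, or equivalently $\eta(\kappa Y)^2\le\varepsilon^2$.
- **(I6)** For softmax only: $Y=Q^4$ and $e^{-B}\le\varepsilon$.

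By (I1), each $O_i$ contains a pair attaining $\max_rp_{ri}(0)$. By (I4), the sets $O_i$ are disjoint. Condition (I4) ensures that a neuron growing toward $x_i$ does not become an outlier of another input.

### 6.2 Gaussian weights

**Assumption 6.2.** Let $C$ be a large absolute constant.

- $\mathcal D=\mathcal N(0,\sigma^2I_d)$, with $\sigma\ge1$ and $\log m\ge C\sigma^2$.
- $B:=\sigma\sqrt{2\log m}$ and $Q:=e^{B/1000}$.
- $2n\le Q$, $\|y\|\le Q$ and $0<\eta\le Q^{-90}$.
- $|\langle x_i,x_j\rangle|\le\mu:=\sigma^2/(8B)$ for $i\ne j$.
- $e^{-B}\le\kappa\le Q$ for the exponential network, and $1/Q\le\kappa\le Q$ for softmax.

**Lemma 6.3.** *Under Assumption 6.2, $\lambda\ge1/(2n)$. Fix a unit vector $x_0$. With probability at least $1-1/Q$:*

- *The initialization is $Q$-good, $N\le m^{0.1}$, and $|\log\omega_i|\le\sigma^2$ for $i\in[n]$.*
- *Condition (I2) also holds with the index $0$ allowed, and $p_r(x_0,0)\le Q$ for all $r$.*

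*Proof.* For large $C$ we have $\sup G=e^{2\sigma^2}\le Q$, $e^B\le m^{0.001}$ and $\mu\le1/20$. Also $\varepsilon=e^{-B/25}$ and $1/m\le\zeta\le m^{-0.998}$.

*Eigenvalue.* We have $K(x,x')=e^{\sigma^2}\sum_{k\ge0}\sigma^{2k}\langle x,x'\rangle^{k+1}/k!$, a sum of positive semidefinite kernels. Take the largest $k$ with $\mu^k\ge1/(2n)$. Diagonal dominance gives $(\langle x_i,x_j\rangle^{k+1})_{i,j}\succeq I/2$. Since $k\le\log(2n)\le8B$, we have $\sigma^{2k}/k!\ge\mu^k$. Thus $\lambda\ge e^{\sigma^2}/(4n)\ge1/(2n)$.

*Maxima.* A standard Gaussian satisfies $c\,t^{-1}e^{-t^2/2}\le\Pr[g>t]\le e^{-t^2/2}$ for $t\ge1$. So for $0\le i\le n$, the maximum $\max_r\langle w_r(0),x_i\rangle$ exceeds $B+\sigma^2$ with probability at most $e^{-B}$. It is below $B-\sigma^2$ with probability at most $\exp(-e^{B/2})$. This gives (I1) and the bounds on $\omega_i$ and $p_r(x_0,0)$.

*Number of outliers.* We have $\Pr[r\in O_i]\le m^{-0.92}$. Hence $N\le m^{0.1}$ except with probability $nm^{-0.02}$. Since $Y\le Qe^B$, condition (I3) follows.

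*Separation.* For $j\ne i$, write $\langle w_r(0),x_j\rangle=\langle x_i,x_j\rangle\langle w_r(0),x_i\rangle+g_{rij}$. The Gaussian $g_{rij}$ has variance at most $\sigma^2$ and is independent of the event $r\in O_i$. Except with probability $n^2m^{0.08-0.25}$, we have $g_{rij}\le B/2$ whenever $r\in O_i$. Then $p_{rj}(0)\le e^{-0.4B}$. Together with $\zeta^{-2\mu}\le m^{2\mu}=e^{B/8}$, this gives (I4).

*Averages.* When taken over all neurons, the averages in (I2) have the stated means and variance at most $2e^{8\sigma^2}/m$. By Chebyshev's inequality, each is within $\varepsilon/2$ of its mean except with probability $m^{-0.9}$. Removing the outliers changes each by at most $\zeta NQ^2\le\varepsilon/2$.

Condition (I5) holds because $\kappa Y\le Q^5$, and (I6) is immediate. The failure probabilities sum to less than $1/Q$. ∎

### 6.3 Weights with exponential tails

**Lemma 6.4.** *Let $\mathcal D=\mathcal D_\nu$ and $s=\nu+(d-1)/2$.*

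- *Part 1. $\mathcal H=\mathcal W^s$ with equivalent norms. In particular $\lambda>0$.*
- *Part 2. For unit $x$, $\Pr[\langle w,x\rangle>t]\sim Ct^{-\nu-1}e^{-2t}$ as $t\to\infty$. Conditionally on this event, $\|w-tx\|=O_P(\sqrt t)$.*

*Proof of Part 1.* Since $\|x+x'\|^2=4-\|x-x'\|^2$,
$$G(x,x')=C\int_0^\infty t^{-\nu-1}e^{-1/(2t)}e^{-t\|x-x'\|^2/2}\,dt.$$
As a function of $x-x'\in\mathbb R^d$, this has Fourier transform proportional to $(1+\|\cdot\|^2)^{-\nu-d/2}$. Its RKHS on $\mathbb R^d$ is thus the Sobolev space of order $\nu+d/2$. By the trace theorem, its RKHS on the sphere is $\mathcal W^s$.

Let $x^{(k)}$ denote the coordinates of $x$. Then $\mathcal H$ consists of the sums $\sum_kx^{(k)}g_k(x)$ with $g_k\in\mathcal W^s$, under the quotient norm. Multiplication by $x^{(k)}$ is bounded on $\mathcal W^s$, and $f=\sum_kx^{(k)}(x^{(k)}f)$. This proves both inclusions. Smooth functions interpolate any values at distinct points, so $\lambda>0$.

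*Proof of Part 2.* Integrating out $T$ shows that $w$ has density $CR^{-a}\mathrm K_a(2R)$. Here $R=\sqrt{1+\|w\|^2}$, $a=\nu+d/2$, and $\mathrm K_a$ is the modified Bessel function. As $\mathrm K_a(z)\sim\sqrt{\pi/(2z)}\,e^{-z}$, the density is asymptotic to $C\|w\|^{-a-1/2}e^{-2\|w\|}$.

Substitute $w=(t+z)x+\sqrt t\,v$ with $z>0$ and $v\perp x$. The Jacobian is $t^{(d-1)/2}$, and $\|w\|-t\to z+\|v\|^2/2$. For $t\ge1$,
$$\|w\|-t\ge\max\{z,\sqrt{1+\|v\|^2}-1\}.$$
So the density of $(z,v)$, divided by $t^{-\nu-1}e^{-2t}$, converges to $Ce^{-2z-\|v\|^2}$ and is dominated by $C'e^{-z-\|v\|}$. Both claims follow by dominated convergence. ∎

For $\mathcal D_\nu$ we define $B$ by $\Pr[\langle w,x\rangle>B]=2/m$. Then $B\sim\frac12\log m$ and $\zeta\asymp B^{-\nu-1}$.

We will also use an elementary inequality. If $w=Ux_i+v$ with $U\ge B/2$, then for every unit $x$,
$$\langle w,x-x_i\rangle\le-\tfrac U2\|x-x_i\|^2+\|v\|\|x-x_i\|\le-\tfrac B8\|x-x_i\|^2+\tfrac{2\|v\|^2}B.\tag{3}$$

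**Lemma 6.5.** *Let $\mathcal D=\mathcal D_\nu$. Fix the data, $\kappa>0$ and a sufficiently large $Q$. Let $m\to\infty$ and $\eta\to0$.*

- *Part 1. $(\omega_1^2,\dots,\omega_n^2)$ converges in law to independent standard exponential variables.*
- *Part 2. $N=O_P(1)$, and $\max_{r\in O_i}\|w_r(0)-Bx_i\|=O_P(\sqrt B)$.*
- *Part 3. $\|\hat G(x_i,\cdot)-G(x_i,\cdot)\|_{L^2}$ and $\|\hat Z-1\|_\infty$ tend to zero in probability.*
- *Part 4. The initialization is $Q$-good with probability at least $1-2/Q-o(1)$.*

*Proof.* Fix $z_1,\dots,z_n>0$. By Lemma 6.4, the event $\langle w,x_i\rangle>B-\frac12\log z_i$ has probability $(2+o(1))z_i/m$. On this event, $\langle w,x_j\rangle=B\langle x_i,x_j\rangle+O_P(\sqrt B)$. So two such events intersect with probability $o(1/m)$. It follows that $\Pr[\omega_i^2\ge z_i\text{ for all }i]\to e^{-\sum_iz_i}$, which is Part 1.

Similarly $\mathbb E|O_i|\to2\varepsilon^{-2}$. Part 2 follows from Lemma 6.4 and a union bound.

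By Parts 1 and 2 and (3), $\sup_x\max_{r\in O}p_r(x,0)=O_P(1)$. Putting the outliers back into $\hat G$ and $\hat Z$ therefore changes them uniformly by $O_P(\zeta)$. The full averages converge by the law of large numbers. It applies in $L^2$ because $\mathbb E\|e^{\langle w,x_i+\cdot\rangle}\|_{L^2}\le\sup G$, by Cauchy–Schwarz. It applies uniformly to $Z$ because $\mathbb Ee^{\|w\|}<\infty$. It also applies at each pair $(x_i,x_j)$. This gives Part 3 and (I2).

By Part 1, (I1) fails with limiting probability at most $2n/Q^2$. Conditions (I3), (I5) and (I6) hold with probability tending to one, since $\zeta$, $\eta$ and $e^{-B}$ tend to zero. For (I4), Part 2 gives $\log p_{rj}(0)=-(1-\langle x_i,x_j\rangle)B+O_P(\sqrt B)$, while $\log(1/\zeta)=O(\log B)$. ∎

## 7 Convergence

### 7.1 Main results

The signed and unsigned outputs of the outliers are
$$u_i:=\zeta\sum_{r\in O_i}a_rp_{ri},\qquad S_i:=\zeta\sum_{r\in O_i}p_{ri},\qquad S(x):=\zeta\sum_{r\in O}p_r(x).$$
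The three theorems below apply to both networks. The first is deterministic and is proved in Section 10.

**Theorem 7.1.** *Let $\kappa=1$ and let the initialization be $Q$-good.*

- *Part 1. $\|q(t)\|\le(1-h\lambda/4)^t\|y\|$, and $W(t)$ converges to a limit $W(\infty)$.*
- *Part 2. Each bulk neuron moves by at most $1/Q$. For $r\in O_i$, the vector $w_r(\infty)-w_r(0)$ is within $\varepsilon$ of $\tau_rx_i$, for some $|\tau_r|\le2\log(1/\zeta)$. At $W(\infty)$ we have $S_i\le4Y$ and $u_i=y_i-\hat f(x_i)\pm Q^{-10}$.*
- *Part 3. For every unit $x$ with $\hat Z(x)=1\pm\varepsilon$, and with $S$ evaluated at $W(\infty)$,*
$$|F_\infty(x)-\hat f(x)|\le Q^{-10}+Q^3\max_j|\hat G(x_j,x)-G(x_j,x)|+3S(x).$$

**Theorem 7.2** (Formal version of Theorem 1.1). *Let Assumption 6.2 hold. Fix a unit $x$ with $|\langle x,x_i\rangle|\le1/4$ for all $i$. With probability at least $1-1/Q$:*

- *Part 1. $W(t)$ converges, and $\|y-F(t)\|\le(1-\eta\alpha^2m/(8n))^t\|y\|$.*
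- *Part 2. $|F_\infty(x)-\hat f(x)|\le\kappa Q^{-9}$, and $e^{-\sigma^2}\le\kappa_i/\kappa\le e^{\sigma^2}$ for all $i$.*
- *Part 3. All but $m^{0.1}$ neurons move by at most $1/Q$. For each $i$ with $|y_i-\hat f(x_i)|\ge1/Q$, some neuron has displacement within $1/Q$ of $\tau x_i$, where $\tau\ge\frac12\log m$.*

*Proof.* Rescale to $\kappa=1$. Apply Lemma 6.3 with $x_0=x$, and then Theorem 7.1. Part 1 is immediate.

An outlier has $p_r(x,\infty)\le2Q\zeta^{-1/2}$, so $S(x)\le2QN\zeta^{1/2}\le m^{-0.3}$. This gives Part 2.

In Part 3 the rescaled residual is at least $Q^{-2}$, so $|u_i|\ge Q^{-3}$. Hence some $r\in O_i$ has $p_{ri}(\infty)\ge Q^{-3}/(\zeta N)\ge m^{0.8}$, whereas $p_{ri}(0)\le Q$. ∎

On the same event, Fact 4.3 gives $\|\hat f\|_\infty\le\kappa Q^3$. So the exponential network with $\alpha=1/m$ has $|F_\infty(x)|\le e^{-0.99B}$.

**Theorem 7.3** (Formal version of the first part of Theorem 1.2). *Let $\mathcal D=\mathcal D_\nu$. Fix distinct unit inputs, real labels and $\kappa>0$. Let $\alpha=\kappa e^B/m$, and let $\eta\to0$ as $m\to\infty$.*

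- *Part 1. With probability tending to one, $W(t)$ converges and $F_\infty(x_i)=y_i$ for all $i$.*
- *Part 2. $\|F_\infty-\hat f\|_{L^2}\to0$ in probability.*
- *Part 3. $F_\infty$ converges in law in $L^2$ to the minimizer in (1) with weights $\kappa\sqrt{\mathcal E_i}$, where the $\mathcal E_i$ are independent standard exponential variables.*

*Proof.* Rescale to $\kappa=1$, fix a large $Q$, and work on the event that the initialization is $Q$-good. Theorem 7.1 gives convergence to zero loss. Outliers move by $O(\log B)$, so (3) applies to $w_r(\infty)$ with $U=B$ and $\|v\|=O_P(\sqrt B)$. Using $S_i\le4Y$, we get
$$S(x)\le O_P(1)\sum_ie^{-B\|x-x_i\|^2/8}.$$
Thus $\|S\|_{L^2}\to0$ in probability. Lemma 6.5 and Part 3 of Theorem 7.1 now give $\|F_\infty-\hat f\|_{L^2}\le Q^{-10}+o_P(1)$.

Since $Q$ can be taken arbitrarily large, Parts 1 and 2 follow. By Fact 4.4, $\hat f$ is continuous in the weights $\kappa_i$. Part 3 therefore follows from Part 1 of Lemma 6.5. ∎

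### 7.2 The induction

From here through Section 10, $\kappa=1$ and the initialization is $Q$-good. Define
$$c(t):=h\sum_{k<t}q(k),\qquad V(t):=h\sum_{k<t}\|q(k)\|_1,\qquad\pi_r:=\max_jp_{rj}(0).$$
Bulk neurons have $\pi_r\le\varepsilon$. We maintain three conditions at each time $t$.

**Weight Condition.**

- **(W1)** $\|w_r(t)-w_r(0)\|\le2Q^7\pi_r$ for $r\notin O$.
- **(W2)** For $r\in O_i$, $w_r(t)-w_r(0)$ is within $\varepsilon$ of $\tau x_i$ for some $|\tau|\le2\log(1/\zeta)$.
- **(W3)** For $r\in O_i$, $\ 1/p_{ri}(t)=1/p_{ri}(0)-a_rc_i(t)\pm\theta$.
- **(W4)** $S_i(t)\le4Y$ for all $i$.

**Loss Condition.** $\|q(k+1)\|\le(1-h\lambda/4)\|q(k)\|$ for all $k<t$. In particular $\|q(t)\|\le Y$.

**Path Condition.** $V(t)\le Q^7$.

**Lemma 7.4.** *The three conditions hold for every $t\ge0$.*

*Proof.* They hold at $t=0$, where $S_i\le\zeta NQ$. Suppose they hold up to time $t$. Lemma 9.2 gives the Loss Condition at $t+1$, and Lemma 9.3 gives the Path Condition at $t+1$. Lemmas 8.2 and 8.3 then give the Weight Condition at $t+1$. ∎

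## 8 Induction Part 1: For Weights

### 8.1 Bounding one step

**Lemma 8.1.** *Assume the Weight Condition at time $t$, and $\|q(t)\|\le Y$. At any $W$ with $\max_r\|w_r-w_r(t)\|\le\varepsilon$:*

- *Part 1. $p_r(x)=(1\pm4Q^7\varepsilon)p_r(x,0)$ for $r\notin O$ and unit $x$.*
- *Part 2. $p_{rj}\le2\varepsilon^2$ for $r\in O\setminus O_j$, and $S_j\le5Y$.*
- *Part 3. $Z(W,x_j)=1\pm Q^8\varepsilon$ and $\gamma_{rj}=1\pm Q^8\varepsilon$.*

*Moreover, $\|w_r(t+1)-w_r(t)\|\le8hY\|q(t)\|_1/\zeta\le\varepsilon$. So Parts 1–3 hold on the whole segment from $W(t)$ to $W(t+1)$.*

*Proof.* Part 1 follows from (W1). Part 2 follows from (W2), (I4) and (W4).

Part 3 concerns softmax only. Put $\chi:=e^{-B}/\bar Z\le\varepsilon$. Part 1 and the pairing give, for every unit $x$,
$$Z(W,x)=(1\pm4Q^7\varepsilon)\hat Z(x)+\chi S(x),\qquad|A(W,x)|\le4Q^7\varepsilon\hat Z(x)+\chi S(x).\tag{4}$$
By Part 2 and (I6), $S(x_j)\le6Q^4$. So $|Z-1|$ and $|A|$ are at most $6Q^7\varepsilon$ at $x_j$, which proves Part 3.

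For the last claim, use $\gamma_{rj}(t)\le2$ and $p_{rj}(t)\le4Y/\zeta$ in (2), and then (I5). ∎

### 8.2 The bulk is linear

**Lemma 8.2.** *Assume the Weight Condition at all times before $t$, and the Loss and Path Conditions at time $t$. Then (W1) holds at time $t$, and for every unit $x$,*
$$\zeta\sum_{r\notin O}a_rp_r(x,t)=\sum_jc_j(t)\langle x_j,x\rangle\hat G(x_j,x)\pm\theta\sum_j\hat G(x_j,x).\tag{5}$$

*Proof.* Let $r\notin O$. For $k<t$, Lemma 8.1 gives $\gamma_{rj}(k)p_{rj}(k)=(1\pm2Q^8\varepsilon)p_{rj}(0)$. Summing (2) over time,
$$\Big\|w_r(t)-w_r(0)-a_r\sum_jc_j(t)p_{rj}(0)x_j\Big\|\le2Q^{15}\varepsilon\pi_r.$$
Since $\|c(t)\|_1\le Q^7$, this implies (W1).

Apply $|e^z-1-z|\le z^2$ to $z=\langle w_r(t)-w_r(0),x\rangle$, for which $z^2\le4Q^{14}\varepsilon\pi_r$. We get
$$a_rp_r(x,t)=p_r(x,0)\Big(a_r+\sum_jc_j(t)p_{rj}(0)\langle x_j,x\rangle\pm\theta\pi_r\Big).$$
Now sum over the bulk. The first terms cancel in pairs, and $\pi_r\le\sum_jp_{rj}(0)$. ∎

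### 8.3 The outliers enforce the box

**Lemma 8.3.** *Under the hypotheses of Lemma 8.2, the Weight Condition holds at time $t$. In addition, at that time,*
$$|c_i|\le\omega_i+\theta,\qquad u_i=\operatorname{sgn}(c_i)S_i\pm\theta,\tag{6}$$
$$Z(W,x_i)F_i=(Hc)_i+u_i\pm3Q^2\theta,\qquad\text{and hence}\qquad Z(W,x_i)F_i=u_i\pm3Q^3.\tag{7}$$

*Proof.* All claims are immediate for $t=0$, so let $t\ge1$.

*Proof of (W3).* Let $r\in O_i$ and $k<t$. By (W3) at time $k$, we have $1/p_{ri}(k)\le1/\varepsilon+Q^7+\theta\le2/\varepsilon$. Lemma 8.1 then gives $p_{rj}(k)/p_{ri}(k)\le4\varepsilon$ for $j\ne i$.

Put $\Delta:=\langle w_r(k+1)-w_r(k),x_i\rangle$. Then $|\Delta|\le\varepsilon$, and by (2),
$$\Delta/p_{ri}(k)=ha_rq_i(k)\pm Q^8\varepsilon h\|q(k)\|_1.$$
Therefore
$$\frac1{p_{ri}(k+1)}-\frac1{p_{ri}(k)}=\frac{e^{-\Delta}-1}{p_{ri}(k)}=-ha_rq_i(k)\pm2Q^8\varepsilon h\|q(k)\|_1.$$
Summed over $k<t$, the errors total at most $2Q^{15}\varepsilon\le\theta$.

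*Proof of (W2).* The terms $j\ne i$ in (2) have total norm at most $4\varepsilon^2V(t)\le\varepsilon$. The terms $j=i$ sum to a vector $\tau x_i$.

By (W3) and Lemma 8.1 at time $t-1$, we have $\varepsilon/2\le p_{ri}(t)\le5Y/\zeta$. Also $\varepsilon<p_{ri}(0)\le Q$. Hence $\varepsilon/(4Q)\le e^\tau\le10Y/(\zeta\varepsilon)$. By (I3), this interval lies in $[\zeta^2,\zeta^{-2}]$.

*Proof of (6).* The set $O_i$ contains neurons of both signs with $1/p_{ri}(0)=\omega_i$. Since $1/p_{ri}(t)>0$, condition (W3) gives $|c_i|\le\omega_i+\theta$.

If $r\in O_i$ and $a_r\ne\operatorname{sgn}(c_i)$, then $1/p_{ri}(t)\ge\omega_i-\theta\ge1/(2Q)$. Thus $|u_i-\operatorname{sgn}(c_i)S_i|\le4Q\zeta N\le\theta$.

*Proof of (7).* Take $x=x_i$ in (5), where the error is at most $2Q^2\theta$. Replacing $\hat G$ by $G$ costs at most $Q^7\varepsilon$. The outliers of other inputs contribute at most $2\varepsilon^2\zeta N$. This gives the first equality. The second follows because (6) implies $|(Hc)_i|\le2Q^3$.

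*Proof of (W4).* We have $|F_i|\le|y_i|+|q_i|\le2Y$, and $Z(W(t),x_i)\le1.1$ by Lemma 8.1. Equations (6) and (7) give $S_i\le2.2Y+3Q^3+\theta\le4Y$. ∎

## 9 Induction Part 2: For Loss

### 9.1 Decomposition of one step

**Lemma 9.1.** *Assume the Weight Condition at time $t$, and $\|q(t)\|\le Y$. Then $q(t+1)=(I-h\Theta)q(t)$ with $\Theta=H+D+E$, where $D$ is diagonal and*
$$\frac{S_i^2}{2\zeta N}\le D_i\le\frac{32Y^2}\zeta,\qquad|E_{ij}|\le\theta+\varepsilon(S_i+S_j).$$
*In particular $S_i\le\sqrt{D_i}$, $\ hD_i\le32\varepsilon^2$ and $|H_{ij}+E_{ij}|\le Y$.*

*Proof.* Apply the mean value theorem to each $F(\cdot,x_i)$ along the step. By (2) and Lemma 8.1, we have $F_i(t+1)-F_i(t)=h\sum_j\Theta_{ij}q_j(t)$, where
$$\Theta_{ij}=\zeta\langle x_i,x_j\rangle\sum_r(1\pm3Q^8\varepsilon)\,p_{ri}(t)p_{rj}(t).$$
By Lemma 8.1 and (I2), the bulk contributes $H_{ij}\pm\theta/2$.

Let $D_i$ be the contribution of $O_i$ to $\Theta_{ii}$. It is within a factor $2$ of $\zeta\sum_{r\in O_i}p_{ri}^2$, which lies between $S_i^2/(\zeta N)$ and $S_i^2/\zeta$.

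In every remaining term, one of $p_{ri},p_{rj}$ is at most $2\varepsilon^2$. These terms total at most $4\varepsilon^2(S_i+S_j)+8\varepsilon^4\zeta N$ in absolute value. The final claims follow from (I3), (I5) and (W4). ∎

### 9.2 Shrinking the loss

**Lemma 9.2.** *Under the same assumptions, $\|q(t+1)\|\le(1-h\lambda/4)\|q(t)\|$.*

*Proof.* Write $q=q(t)$ and $v=D^{1/2}q$. Since $S_i\le\sqrt{D_i}$,
$$|q^\top Eq|\le n\theta\|q\|^2+2n\varepsilon\|v\|\|q\|\le2n\theta\|q\|^2+\tfrac12\|v\|^2.$$
Hence $q^\top\Theta q\ge\frac\lambda2\|q\|^2+\frac12\|v\|^2$. For the second-order term,
$$h\|\Theta q\|^2\le2h\|Dq\|^2+2hn^2Y^2\|q\|^2\le64\varepsilon^2\|v\|^2+2Q^2\varepsilon^2\|q\|^2\le q^\top\Theta q.$$
Therefore $\|q(t+1)\|^2\le\|q\|^2-hq^\top\Theta q\le(1-h\lambda/2)\|q\|^2$. ∎

### 9.3 Bounding the path

The Loss Condition alone gives $V\le4\sqrt nY/\lambda$. At the mean-field scale $Y$ can be as large as $e^B$, so we need a bound that does not involve $Y$.

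**Lemma 9.3.** *If all three conditions hold up to time $t$, then $V(t+1)\le Q^7$.*

*Proof.* Let $b_i:=\operatorname{sgn}(y_i)$. We first show that
$$b_iq_i(k)\ge-2Q^4\qquad\text{for all }k\le t.\tag{8}$$
This holds at $k=0$. By Lemma 9.1,
$$q_i(k+1)=(1-hD_i)q_i(k)\pm hQY^2,$$
where $0\le hD_i\le1$ and $hQY^2\le1$. There are two cases.

- If $b_iq_i(k)\ge-Q^4$, then $b_iq_i(k+1)\ge-Q^4-1$.
- Otherwise $b_iF_i(k)=|y_i|-b_iq_i(k)>Q^4$. Then (7) gives $S_i\ge|u_i|\ge2$, so $D_i\ge1/(\zeta N)\ge Y^2/\varepsilon^2$. Thus $hD_i|q_i(k)|\ge hQY^2$, and $b_iq_i(k+1)\ge b_iq_i(k)$.

This proves (8). It implies $|q_i(k)|\le b_iq_i(k)+4Q^4$. Summing and using (6), we get for $k\le t$
$$V(k)\le\|c(k)\|_1+4Q^5hk\le2Q^2+4Q^5hk.$$
Let $t_0:=\lceil1/h\rceil$, so that $1\le ht_0\le2$. If $t\le t_0$, then $V(t)\le9Q^5$.

If $t>t_0$, monotonicity of $\|q\|$ gives $\|q(t_0)\|\le V(t_0)/(ht_0)\le9Q^5$. Summing the geometric series from $t_0$ onward,
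$$V(t)\le9Q^5+\sqrt n\cdot9Q^5\cdot4/\lambda\le37Q^{6.5}.$$
In both cases $V(t+1)\le V(t)+hQY\le Q^7$. ∎

## 10 Identifying the Limit

*Proof of Theorem 7.1.* Lemma 7.4 gives the rate in Part 1. The steps are summable by Lemma 8.1, so $W(t)$ and $c(t)$ converge. The Weight Condition and (4)–(7) pass to the limit. All quantities below are evaluated there, and $F_i=y_i$.

For softmax, $|Z(W,x_i)-1||y_i|\le Q^{12}\varepsilon\le\theta$. So for both networks, (7) gives
$$y_i=(Hc)_i+u_i\pm4Q^2\theta.\tag{9}$$

*Rounding to an exact solution.* Define $c'$ and $u'$ coordinate by coordinate.

- If $|c_i|\le\omega_i-2\theta$, put $c_i':=c_i$ and $u_i':=0$. By (W3), $p_{ri}\le1/\theta$ for $r\in O_i$. Hence $|u_i|\le\zeta N/\theta\le\theta$.
- Otherwise put $c_i':=\operatorname{sgn}(c_i)\omega_i$ and $u_i':=\operatorname{sgn}(c_i)S_i$. By (6), $|c_i-c_i'|\le2\theta$ and $|u_i-u_i'|\le\theta$.

Then $c'$ is optimal for $y':=Hc'+u'$, and (9) gives $\|y-y'\|_\infty\le7Q^2\theta$. By Fact 4.3,
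$$\|c-c^*\|_1\le2n\theta+7nQ^2\theta/\lambda\le8Q^{-20}.\tag{10}$$
Since $\hat f(x_i)=(Hc^*)_i$, Part 2 follows from (9), (10) and the Weight Condition.

*Test points.* Let $g:=\max_j|\hat G(x_j,x)-G(x_j,x)|$ and $Z:=Z(W(\infty),x)$. We have $\|c^*\|_1\le Q^2$ and $|\hat f(x)|\le Q^3$. By (5) and (10),
$$|ZF_\infty(x)-\hat f(x)|\le Q^{-19}(Q+g)+Q^2g+S(x).$$
By (4), $Z\ge1/2$ and $|Z-1|\le Q^8\varepsilon+\varepsilon S(x)$. Hence
$$|F_\infty(x)-\hat f(x)|\le2|ZF_\infty(x)-\hat f(x)|+2Q^3|Z-1|\le Q^{-10}+Q^3g+3S(x).\qquad∎$$

## 11 Generalization

In this section the examples are i.i.d. with $y=f^*(x)+\xi$. Given $x$, the noise $\xi$ has median zero and a density of at least $b>0$ on $[-1,1]$. No moments are assumed.

For $t\ge0$ we have $\mathbb E[|\xi-t|-|\xi|\mid x]=\int_0^t(2\Pr[\xi\le z\mid x]-1)\,dz$. Together with the analogous formula for $t<0$, this gives
$$\mathbb E\big[|\xi-t|-|\xi|\ \big|\ x\big]\ge b\min\{t^2,1\}.\tag{11}$$

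### 11.1 Fixed dimension

**Theorem 11.1** (Formal version of the second part of Theorem 1.2). *Assume the following.*

- *$s>(d-1)/2$ and $f^*\in\mathcal W^s$.*
- *The inputs have a density on the sphere that is bounded above and away from zero.*
- *Up to $\sqrt n$ labels are replaced by arbitrary values. The replacement may depend on the sample but not on the initialization.*
- *Either network is trained as in Theorem 7.3, with $\nu=s-(d-1)/2$ and $\kappa=n^{-(d-1)/(2s+d-1)}$.*

*For each $\delta>0$ there is an $M$ such that, for all large $n$,*
$$\liminf_{m\to\infty}\Pr\Big[F_\infty\text{ exists and fits all }n\text{ labels, and }\|F_\infty-f^*\|_{L^2}<Mn^{-s/(2s+d-1)}\Big]\ge1-\delta.$$

This is the classical minimax rate in dimension $d-1$ [Sto82]. It cannot be improved even for Gaussian noise and no corruption.

*Proof.* Apply Theorem 7.3 conditionally on the sample. It then suffices to prove the bound for the minimizer in (1) with weights $\kappa\omega_i$, where the $\omega_i^2$ are independent standard exponential variables, independent of the data. Below, $c$ and $C$ are constants independent of $n$ and $M$.

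Put $\rho:=n^{-s/(2s+d-1)}$, so that $\rho^2=1/(\kappa n)$. Define the Hilbert norm $\|g\|_\rho^2:=\|g\|_{L^2}^2+\rho^2\|g\|_{\mathcal H}^2$. By Lemma 6.4 and Cauchy–Schwarz,
$$\|g\|_\infty^2\le C\|g\|_\rho^2\sum_{k\ge0}\frac{(1+k)^{d-2}}{1+\rho^2(1+k)^{2s}}\le C\rho^{-(d-1)/s}\|g\|_\rho^2=Cn\rho^2\|g\|_\rho^2.\tag{12}$$
Let $\xi_i':=y_i-f^*(x_i)$ be the noise after corruption. Then $\hat f-f^*$ minimizes the convex function
$$J(g):=\frac1n\sum_i\omega_i\big(|\xi_i'-g(x_i)|-|\xi_i'|\big)+\frac{\rho^2}2\big(\|f^*+g\|_{\mathcal H}^2-\|f^*\|_{\mathcal H}^2\big),$$
and $J(0)=0$. We bound $J$ from below on the set $\|g\|_\rho=M\rho$. On this set $\|g\|_\infty\le CM\sqrt n\rho^2$, which is at most $1$ for large $n$ because $2s>d-1$.

*Corruption.* Let $I$ be the set of corrupted indices. Replacing each $\xi_i'$ by $\xi_i$ changes $J$ by at most $\frac2n\|g\|_\infty\sum_{i\in I}\omega_i$. The supremum of this over $g$ has expectation at most $CM\rho^2$.

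*Mean.* After this replacement, the first term of $J$ has mean at least $c\|g\|_{L^2}^2$, by (11).

*Fluctuation.* The maps $t\mapsto|\omega_i\xi_i-t|-|\omega_i\xi_i|$ are $1$-Lipschitz and vanish at zero. Let $\epsilon_i$ be independent random signs. By symmetrization and contraction [LT91], the expected supremum of the deviation of the first term from its mean is at most
$$\frac4n\,\mathbb E\sup_g\Big|\sum_i\epsilon_i\omega_ig(x_i)\Big|\le\frac4n\,M\rho\sqrt{n\cdot Cn\rho^2}\le CM\rho^2.$$
Here we used $\mathbb E\omega_i^2=1$, and that point evaluations have squared norm at most $Cn\rho^2$ by (12).

*Penalty.* Since $\|g\|_{\mathcal H}\le M$, the second term of $J$ is at least $\frac{\rho^2}2\|g\|_{\mathcal H}^2-M\rho^2\|f^*\|_{\mathcal H}$.

Altogether $J(g)\ge(cM-X)M\rho^2$ on the whole set, for a random variable $X\ge0$ with $\mathbb EX\le C$. For $M>C/(c\delta)$, this is positive with probability at least $1-\delta$. Convexity then gives $\|\hat f-f^*\|_\rho<M\rho$. ∎

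### 11.2 Standard Gaussian weights at finite width

**Theorem 11.2.** *Take $\sigma=1$, and take $m,B,Q,\eta$ as in Assumption 6.2, with $2n\le Q$. Assume the following.*

- *Two independent inputs satisfy $|\langle x,x'\rangle|\le1/(8B)$ with probability at least $1-n^{-3}$.*
- *$\Pr[|y|>Q/n]\le n^{-2}$.*
- *$\|f^*\|_{\mathcal H}\le R$ with $1\le R\le\sqrt n$, and $\kappa=R/\sqrt n$.*

*Then either network interpolates the sample with probability $1-O(1/n)$. For a fresh input $x$,*
$$\mathbb E\min\{(F_\infty(x)-f^*(x))^2,1\}=O\big(R/(b\sqrt n)\big),$$
*where the loss is counted as $1$ if training does not converge.*

For example, the hypotheses hold for Cauchy noise and uniform inputs, with $m=n^{C\log n}$ and $d\ge C'\log^3n$.

*Proof.* With probability $1-O(1/n)$, Theorem 7.2 applies to the sample and to $x$. On that event $|F_\infty(x)-\hat f(x)|\le1/n$ and $\kappa_i=\kappa\omega(x_i)$. Here $\omega(x)$ denotes $1/\max_rp_r(x,0)$ clipped to $[1/e,e]$. So it suffices to bound the error of $\hat f$ defined with the clipped weights.

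Condition on the initialization. The loss
$$\ell(f;x,y):=\omega(x)\big(|y-f(x)|-|y-f^*(x)|\big)$$
is convex and $e^2$-Lipschitz in $f\in\mathcal H$. Comparing $\hat f$ with $f^*$ in (1) shows that the empirical mean of $\ell(\hat f;\cdot)$ is at most $R^2/(2\kappa n)$.

By Fact 4.4, replacing one example moves $\hat f$ by at most $2\kappa e^2$. Exchanging a training example with the fresh one [BE02] therefore gives
$$\mathbb E\,\ell(\hat f;x,y)\le\frac{R^2}{2\kappa n}+2\kappa e^4=O(R/\sqrt n).$$
By (11), the left side is at least $(b/e)\,\mathbb E\min\{(\hat f(x)-f^*(x))^2,1\}$. ∎

## References

- [BE02] O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- [BN77] O. Barndorff-Nielsen. Exponentially decreasing distributions for the logarithm of particle size. *Proc. R. Soc. A*, 1977.
- [BPF22] E. Boursier, L. Pillaud-Vivien, N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. *NeurIPS*, 2022.
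- [BRT19] M. Belkin, A. Rakhlin, A. Tsybakov. Does data interpolation contradict statistical optimality? *AISTATS*, 2019.
- [CB18] L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.
- [CB20] L. Chizat, F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. *COLT*, 2020.
- [CHNW21] Y. Chen, W. Huang, L. Nguyen, T.-W. Weng. On the equivalence between neural network and support vector machine. *NeurIPS*, 2021.
- [COB19] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.
- [CVB22] Z. Chen, E. Vanden-Eijnden, J. Bruna. On feature learning in neural networks with global convergence guarantees. *ICLR*, 2022.
- [DZPS19] S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.
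- [GMS23] Y. Gao, S. Mahadevan, Z. Song. An over-parameterized exponential regression. arXiv, 2023.
- [HHLS23] M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.
- [HLY20] W. Hu, Z. Li, D. Yu. Simple and effective regularization methods for training on noisily labeled data with generalization guarantee. *ICLR*, 2020.
- [JGH18] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.
- [LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- [LZQY22] S. Liu, Z. Zhu, Q. Qu, C. You. Robust training under label noise by over-parameterization. *ICML*, 2022.
- [MOSW22] A. Munteanu, S. Omlor, Z. Song, D. Woodruff. Bounding the width of neural networks via coupled initialization: A worst case analysis. *ICML*, 2022.
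- [PPP26] R. Petit, C. Poon, G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.
- [RZ19] A. Rakhlin, X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.
- [SC11] I. Steinwart, A. Christmann. Estimating conditional quantiles with the help of the pinball loss. *Bernoulli*, 2011.
- [Sof24] Exploring the frontiers of softmax: Provable optimization, applications in diffusion model, and beyond. arXiv:2405.03251, 2024.
- [Sto82] C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.
- [SY19] Z. Song, X. Yang. Quadratic suffices for over-parametrization via matrix Chernoff bound. arXiv:1906.03593, 2019.
- [WGL+20] B. Woodworth, S. Gunasekar, J. Lee, E. Moroshko, P. Savarese, I. Golan, D. Soudry, N. Srebro. Kernel and rich regimes in overparametrized models. *COLT*, 2020.
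- [YZQM20] C. You, Z. Zhu, Q. Qu, Y. Ma. Robust recovery via implicit bias of discrepant learning rates for double over-parameterization. *NeurIPS*, 2020.
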